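# State Representations Compatible with Value Equivalence: A Tower-Type Separation from Latent Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that learns its own state representation must decide what its latent model should predict. Grimm et al. (2020) asked whether value equivalence singles out a space of "compatible" representations. We determine how large such representations must be, for finite environments, finite-valued representations and losses averaged over a data distribution. Let $\mathcal I$ be the mutual information between consecutive states given the action. Every environment has a representation of $O(|\mathcal A|(\mathcal I/\varepsilon^2+\log(2/\varepsilon)))$ bits on which a model is $\varepsilon$-value equivalent for all $[0,1]$-valued latent functions. If the model must instead predict the next latent state, to accuracy $\varepsilon$ in total variation or order $\varepsilon^2$ in Kullback–Leibler divergence, then for small $\varepsilon$ the number of latent states required can be a tower of twos of height $\Omega(\mathcal I/\varepsilon^2)$. For small $\varepsilon$, the dependence on $\mathcal I/\varepsilon^2$ is optimal in both cases, as a number of bits in the first and as a height in the second. The gap carries over to control. For each effective horizon $H$ we give an environment in which, at every capacity from $H+O(1)$ latent states to a tower of height $H$, all minimizers of the value-equivalence loss plan almost optimally, while no minimizer of either predictive loss supports a policy with two thirds of the optimal return.

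## 1 Introduction

Model-based agents such as MuZero [24] learn a state representation together with a model that operates on it. The value equivalence principle of Grimm et al. [13] asks the model to reproduce the Bellman updates of the functions the agent uses. That theory takes the states as given, and its authors leave open whether it also determines a space of compatible representations, so that its loss could be used to learn one. The difficulty is circularity: a feature added to correct one Bellman update creates new value functions, whose updates must be matched in turn. If no error is allowed and all latent functions count, the process ends only at a bisimulation. Predicting the next latent state ends at the same place, which suggests that value equivalence has little to offer here.

We show that the two objectives separate once a small average error is allowed. One quantity governs both: the information $\mathcal I$ that a state carries about its successor, divided by the squared accuracy $\varepsilon^2$. For value equivalence, $\mathcal I/\varepsilon^2$ is the worst-case order of the *number of bits* per action in the representation. For latent prediction, it is the worst-case order of the *height of a tower of exponentials*. We prove upper bounds for every finite environment and, for small $\varepsilon$, lower bounds that match them up to constants and additive logarithmic terms.

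We then consider an agent with limited capacity. Such an agent can lower a predictive loss by discarding a useful feature, since it then no longer has to predict that feature. We construct environments in which every global minimizer does this until the capacity reaches tower size, while value equivalence succeeds with a number of latent states linear in the horizon. All results concern population losses and finite-valued representations. The constants in the lower bounds are large, and we have not optimized them.

## 2 Background

The environment is a finite Markov decision process (MDP) $\langle\mathcal S,\mathcal A,r,p,\gamma\rangle$ with $r(s,a)\in[0,1]$. The elements of $\mathcal S$ may be observation histories of bounded length. Given an initial distribution, $J(\pi)$ is the expected discounted return of policy $\pi$, $J^*$ is its maximum, and
$$d^\pi(s,a)=(1-\gamma)\sum_{t\ge0}\gamma^t\Pr\nolimits_\pi(S_t=s,A_t=a).$$

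Data come from a distribution $\mathcal D$ on $\mathcal S\times\mathcal A$. Unless stated otherwise, expectations refer to $(S,A)\sim\mathcal D$ and $S'\sim p(\cdot|S,A)$. The *information* of the environment is the conditional mutual information, in nats,
$$\mathcal I\equiv I(S;S'\mid A).$$

We write $\mathrm{TV}$ for total variation distance and $\mathrm{KL}$ for Kullback–Leibler divergence. The tower function is defined by $\mathrm{tow}(0)=1$ and $\mathrm{tow}(t+1)=2^{\mathrm{tow}(t)}$, and $\log^*x$ is the least $t$ with $\mathrm{tow}(t)\ge x$.

## 3 Compatible state representations

A *state function* is a map $\phi:\mathcal S\to\mathcal Z$ into a finite set. We write $Z=\phi(S)$ and $Z'=\phi(S')$, and let $p_\phi(\cdot|s,a)$ be the law of $Z'$ given $(s,a)$. A *latent model* $\tilde m=(\tilde r,\tilde p)$ consists of rewards in $[0,1]$ and a transition kernel on $\mathcal Z$. A *latent policy* depends on $s$ only through $\phi(s)$.

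Up to scale, the value functions the agent can represent form the set $\mathcal V=[0,1]^{\mathcal Z}$. The model's error on $v\in\mathcal V$ is
$$\Delta_v(s,a)\equiv\sum_{z'}\big(p_\phi(z'|s,a)-\tilde p(z'|\phi(s),a)\big)\,v(z').$$

**Definition 1 (Losses).** With $\ell_r\equiv\mathbb E|r(S,A)-\tilde r(Z,A)|$, let
$$
\begin{aligned}
\ell_{\rm VE}&\equiv\ell_r+\max_{v\in\mathcal V}\ \mathbb E\,|\Delta_v(S,A)|,\\
\ell_{\rm TV}&\equiv\ell_r+\mathbb E\ \max_{v\in\mathcal V}|\Delta_v(S,A)|,\\
\ell_{\rm ML}&\equiv\ell_r+\sqrt{\tfrac12\,\mathbb E\,\mathrm{KL}\big(p_\phi(\cdot|S,A)\,\|\,\tilde p(\cdot|Z,A)\big)}.
\end{aligned}
$$

The first is a latent version of the value-equivalence loss of [13]. It bounds the average error in the Bellman update of each representable function. The second exchanges the maximum and the expectation, which turns the transition term into the average total variation error in predicting $Z'$. The third is the maximum-likelihood criterion in KL form, expressed in the same units. We call the last two the *predictive* losses.

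**Definition 2 (Compatible representation).** For $\bullet\in\{\mathrm{VE},\mathrm{TV},\mathrm{ML}\}$ and $\varepsilon\in(0,1]$, a state function is *$\varepsilon$-compatible* with $\ell_\bullet$ if some latent model attains $\ell_\bullet\le\varepsilon$. The smallest $|\mathcal Z|$ of such a state function is denoted by $K_\bullet(\varepsilon)$.

**Property 1.** *We have $\ell_{\rm VE}\le\ell_{\rm TV}\le\ell_{\rm ML}$. If $\mathcal D$ has full support, each loss vanishes exactly when $\phi$ is a bisimulation and $\tilde m$ is its quotient model.*

All proofs are in Appendix A.1. Property 1 says that exact solutions cannot distinguish the three losses. The smallest of them is already enough for planning.

**Proposition 1.** *Suppose $d^\pi\le C\,\mathcal D$ for every policy $\pi$. If $\tilde\pi$ is optimal at all states of the latent model, then*
$$J^*-J(\tilde\pi\circ\phi)\le\frac{2C\,\ell_{\rm VE}}{(1-\gamma)^2}.$$

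This is a standard Bellman-residual bound [28]. It remains to find out how much capacity is needed to make each loss small.

### 3.1 The size of value-equivalent representations

**Proposition 2.** *For every environment and data distribution,*
$$\log_2K_{\rm VE}(\varepsilon)\le|\mathcal A|\left(\frac{2\mathcal I}{\varepsilon^2}+\log_2\left\lceil\frac1\varepsilon\right\rceil\right).$$

The bound does not involve $|\mathcal S|$. The representation is built from the loss itself. Start with the quantized rewards, find a latent function $v$ on which the model errs, and append the sign of its error under each action. Every round enlarges $\mathcal V$, but it also captures a fixed amount of the information $\mathcal I$, so the process stops.

**Remark 1.** If $p(\cdot|s,a)\le B\nu_a$ for some distributions $\nu_a$, then $\mathcal I\le\ln B$. In particular, $\mathcal I\le\ln d$ when each action's transition matrix has rank at most $d$. One may also compute $\mathcal I$ on any bisimulation quotient, so distractors removed by bisimulation do not count.

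**Proposition 3.** *There is an absolute constant $c>0$ such that, for every $\varepsilon\le10^{-6}$, every $I_0\ge\varepsilon^2/c$ and every even $|\mathcal A|$, some environment with uniform $\mathcal D$ and $\mathcal I\le I_0$ has*
$$\log_2K_{\rm VE}(\varepsilon)\ge c\,|\mathcal A|\,I_0/\varepsilon^2.$$

Thus the leading term of Proposition 2 is optimal in all three parameters.

### 3.2 The size of predictive representations

Exchanging the maximum and the expectation moves $\mathcal I/\varepsilon^2$ from the exponent to the height of a tower.

**Proposition 4.**

*(a) For every environment and data distribution,*
$$K_{\rm TV}(\varepsilon)\le K_{\rm ML}(\varepsilon)\le\mathrm{tow}\Big(\big\lfloor8\mathcal I/\varepsilon^2\big\rfloor+\log^*\lceil4/\varepsilon\rceil^{2|\mathcal A|}\Big).$$

*(b) For every $\varepsilon\le2^{-33}$, every $I_0>0$ and every $|\mathcal A|$, some environment with uniform $\mathcal D$ and $\mathcal I\le I_0$ has*
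$$K_{\rm ML}(\varepsilon)\ge K_{\rm TV}(\varepsilon)\ge\mathrm{tow}\big(\lceil2^{-46}I_0/\varepsilon^2\rceil\big).$$

In the environment of part (b), the state is a list of features $x_1,\dots,x_L$, and the reward reveals $x_1$. Feature $x_{h+1}$ names a codeword that slightly tilts the distribution of the next value of $x_h$. A representation that contains $x_h$ must predict it, and must therefore contain $x_{h+1}$, which takes exponentially more values. A tilt of order $\varepsilon$ costs only order $\varepsilon^2$ nats, so the information budget pays for order $I_0/\varepsilon^2$ levels.

The main obstacle is that the representation may be wrong on a constant fraction of states, which is much larger than the tilt. We show that these mistakes neither hide the next codeword nor accumulate across levels.

Value equivalence escapes this cascade. When $x_h$ takes many values, any *fixed* function of it is almost uncorrelated with most codewords. Detecting the tilt requires a different function at each state, which only the predictive losses allow.

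## 4 Representation learning based on the value-equivalence principle

A large loss does not by itself imply a poor policy. The best predictive representation of a given size could still be adequate for control. To test this, fix a *capacity* $K$ and minimize each loss jointly over state functions with $|\mathcal Z|\le K$ and over latent models.

**Proposition 5.** *For every integer $H\ge2$ there is an environment with $\gamma=1-1/H$ and $2^{25}$ actions for which the following holds. Let $\mathcal D$ be the occupancy measure of the uniformly random policy, and let*
$$H+2^{161}\le K\le\mathrm{tow}(H).$$

*(a) For every minimizer of $\ell_{\rm VE}$ at capacity $K$, optimal planning in the latent model yields a return of at least $0.99\,J^*$.*

*(b) For every minimizer of $\ell_{\rm TV}$ or $\ell_{\rm ML}$ at capacity $K$, every latent policy has return below $\frac23J^*$. This remains true if $\ell_r$ is given any nonnegative weight.*

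The environment is a corridor of $H$ steps in which actions have no effect, followed by one decision whose correct answer is displayed in the state. Keeping this cue obliges a predictive model to represent the preceding layer, then the layer before it, and so on. Below tower capacity, losing part of the cue is cheaper than violating any of these obligations. No planner can repair the loss, because the information is missing from the representation. By contrast, value equivalence needs $\log_2H+O(1)$ bits.

Grimm et al. [13] showed on a three-state example that value equivalence can outperform maximum likelihood within a restricted model class. In Proposition 5 the only restriction is the number of latent states, and the advantage survives any fixed number of exponentiations of the capacity as $H$ grows.

Bisimulation metrics [6] soften total variation by forgiving confusions between similar states. They can also require a tower. Let $d$ be the fixed point of
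$$d(s,t)=\max_a\big[(1-\gamma)|r(s,a)-r(t,a)|+\gamma W_d\big(p(\cdot|s,a),p(\cdot|t,a)\big)\big],$$
where $W_d$ is the Wasserstein distance.

**Remark 2.** In a variant of the same environment with $O(H^5)$ actions, any set of at most $\mathrm{tow}(\lceil H/2\rceil)$ states lies at average $d$-distance at least $1/512$ from $S$. A representation of $O(H\log H)$ bits nevertheless attains $\ell_{\rm VE}\le2^{-H}$.

## 5 Compatibility in practice

Training against value functions, as in MuZero [24], or against sampled networks, as in [13], measures the error on each function by averaging over states. This is the order of operations in $\ell_{\rm VE}$. For one-step updates, Proposition 2 shows that a single representation handles all such functions, however they are selected. Fitting the whole distribution of a discrete next latent state follows the other order.

These comparisons concern objectives. Practical agents also use target networks, reconstruction terms and continuous embeddings, and Proposition 5 does not cover those variants. A reconstruction term, for example, could force the agent to keep the cue.

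## 6 Related work

Proper and approximate value equivalence [14, 15] develop the theory of [13] on a given state space. Value-aware model learning [5] places a worst-case function inside the expectation, as $\ell_{\rm TV}$ does, while its iterative form [4] treats one function at a time. Our results show how much this choice matters when the state space is learned. Letcher et al. [19] study when values identify the true model. Krishnamurthy et al. [18] build small tabular models that reproduce the returns of a policy class in block MDPs.

Exact and approximate state abstractions are studied in [1, 6, 11, 20], and latent prediction losses in [10, 22, 25]. That literature mainly bounds the value lost by a representation with small error, whereas we ask how large the representation must be. Aggregating optimal action values gives small abstractions in any environment [17], but does not preserve the updates of other latent functions. Value-driven representation learning has guarantees for low-rank MDPs [21] and linear-quadratic control [27]. The iterative selection of test functions in [21] is close in spirit to Proposition 2.

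Our methods come from graph regularity. Proposition 2 adapts the weak regularity argument of Frieze and Kannan [8], which also underlies multicalibration [16]. Proposition 4(a) follows Tao's entropy proof of Szemerédi's lemma [26]. Tower lower bounds built from successively finer levels originate with Gowers [12]. Conlon and Fox [3] proved that weak regularity needs $2^{\Theta(\varepsilon^{-2})}$ parts, and Fox and Lovász [7] obtained height $\Theta(\varepsilon^{-2})$ for a form of Szemerédi's lemma. These lower bounds test a partition against arbitrary sets. They do not imply ours, in which the only tests are functions the representation can express. The closest result we know is that of Garbe and Hladký [9], who obtained height of order $\varepsilon^{-1/3}$ for a differently normalized degree condition on graphs.

## 7 Conclusion

We gave a quantitative answer to the question of compatible representations raised in [13]. Value equivalence and latent prediction have the same exact solutions on full-support data. At average error $\varepsilon$, the first needs order $\mathcal I/\varepsilon^2$ bits per action in the worst case, while the second needs a tower of that height. The difference can determine whether a capacity-limited agent is able to act well. Whether gradient methods find the small representations from samples remains open.

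## Broader impact

This work is theoretical. It may inform the choice of training objectives for model-based agents, and we foresee no direct societal effects.

## A Appendix

### A.1 Proofs of theoretical results

We use Pinsker's inequality, $\mathrm{KL}\ge2\,\mathrm{TV}^2$. We also use the fact that a distribution with density $1\pm\alpha$ relative to the uniform distribution has KL divergence at most $\alpha^2$ from it.

**Proof of Property 1.** A maximum of expectations is at most the expectation of the maximum. Moreover, $\max_v|\Delta_v(s,a)|$ is the total variation distance between $p_\phi(\cdot|s,a)$ and $\tilde p(\cdot|\phi(s),a)$, so Pinsker's and Jensen's inequalities give $\ell_{\rm TV}\le\ell_{\rm ML}$.

Under full support, testing indicator functions shows that $\ell_{\rm VE}=0$ forces $r(s,a)=\tilde r(\phi(s),a)$ and $p_\phi(\cdot|s,a)=\tilde p(\cdot|\phi(s),a)$ everywhere. These identities define a bisimulation and its quotient, and they make all three losses zero. ∎

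**Proof of Proposition 1.** Let $\tilde v$ and $\tilde q$ be the optimal state and action values of the latent model, and put
$$e(s,a)=r(s,a)+\gamma\sum_{z'}p_\phi(z'|s,a)\tilde v(z')-\tilde q(\phi(s),a).$$
Since $(1-\gamma)\tilde v\in\mathcal V$, we have $\mathbb E|e|\le\ell_{\rm VE}/(1-\gamma)$. For any policy $\pi$, telescoping gives
$$J(\pi)-\mathbb E\,\tilde v(\phi(S_0))=\frac1{1-\gamma}\,\mathbb E_{d^\pi}\big[e(s,a)+\tilde q(\phi(s),a)-\tilde v(\phi(s))\big].$$
The term $\tilde q-\tilde v$ is nonpositive, and it is zero under $\tilde\pi\circ\phi$. Subtract the identity for $\tilde\pi\circ\phi$ from the identity for an optimal policy, and use $d^\pi\le C\mathcal D$ twice. ∎

**Proof of Proposition 2.** Divide $[0,1]$ into $\lceil1/\varepsilon\rceil$ equal bins, and let $\phi_0(s)$ list the bin of $r(s,a)$ for every $a$. Predicting bin midpoints gives $\ell_r\le\varepsilon/2$ for $\phi_0$ and for all its refinements.

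Given a refinement $\phi$, let $\tilde p$ be the conditional law of $Z'$ given $(Z,A)$. Stop if $\mathbb E|\Delta_v|\le\varepsilon/2$ for all $v$. Otherwise choose a violating $v$ and set
$$\phi^+(s)=\Big(\phi(s),\ \big(\mathbf 1\{\Delta_v(s,a)>0\}\big)_{a\in\mathcal A}\Big),\qquad Z^+=\phi^+(S).$$
The pair $(Z^+,A)$ determines whether $\Delta_v(S,A)$ is positive. Therefore
$$\mathbb E\Big|\mathbb E[v(Z')\mid Z^+,A]-\mathbb E[v(Z')\mid Z,A]\Big|=\mathbb E\big|\mathbb E[\Delta_v\mid Z^+,A]\big|=\mathbb E|\Delta_v|>\frac\varepsilon2.$$
Since $v(Z')$ is a $[0,1]$-valued function of $S'$, Pinsker's and Jensen's inequalities give
$$I(Z^+;S'\mid A)-I(Z;S'\mid A)=I(Z^+;S'\mid Z,A)>\varepsilon^2/2.$$
The quantity $I(Z;S'\mid A)$ always lies in $[0,\mathcal I]$. Hence there are at most $2\mathcal I/\varepsilon^2$ rounds, and each adds $|\mathcal A|$ bits. ∎

**Proof of Remark 1.** We have $\mathcal I\le\mathbb E\,\mathrm{KL}(p(\cdot|S,A)\|\nu_A)\le\ln B$. In a matrix of rank $d$, choose $d$ rows spanning a parallelepiped of maximal volume. By Cramer's rule, every row is a combination of them with coefficients in $[-1,1]$, so it is at most $d$ times their average. Finally, composing a state function on a bisimulation quotient with the quotient map leaves all three losses unchanged. ∎

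**Proof of Proposition 3.** Write $|\mathcal A|=2m$, and set $\alpha=2\cdot10^5\varepsilon\le0.2$ and $c=10^{-12}$. Then $n=\lfloor I_0/\alpha^2\rfloor\ge I_0/(2\alpha^2)$.

A state is an array of signs $x_{b,i}$, with $0\le b\le m$ and $1\le i\le n+1$. The reward is $(1+x_{0,1})/2$. There are $m$ *main* actions, all assigned to block $0$, and $m$ *side* actions, assigned to blocks $1,\dots,m$. Under an action assigned to block $b$, the next signs are independent. For $i\le n$, the sign $x'_{0,i}$ has mean $\alpha x_{b,i+1}$, and all other signs are fair. Every action preserves the uniform distribution, and $\mathcal I\le n\alpha^2\le I_0$.

Suppose $\ell_{\rm VE}\le\varepsilon$, and let $\delta=10^{-4}$. Thresholding $\tilde r(Z,a)$ for a suitable action recovers $x_{0,1}$ with error probability at most $2\varepsilon\le\delta$.

Assume that $f:\mathcal Z\to\{\pm1\}$ recovers $x_{0,i}$ with error at most $\delta$, where $i\le n$, and put $g=f\circ\phi-x_{0,i}$. Let $P_a$ be the transition operator of an action assigned to block $b$. Then
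$$P_a(f\circ\phi)=\alpha x_{b,i+1}+P_ag.$$
The operator $P_a$ sends the Fourier character of a set $T$ either to zero or to $\alpha^{|T|}$ times a character, with distinct nonzero images orthogonal. The hypercontractive inequality on the cube [23, Chapter 9] states that $\sum_T3^{-|T|}\hat g(T)^2\le\|g\|_{4/3}^2$. Since $3\alpha^2\le1$,
$$\mathrm{Var}(P_ag)\le\sum_{T\ne\emptyset}\alpha^{2|T|}\hat g(T)^2\le3\alpha^2\|g\|_{4/3}^2\le12\alpha^2\delta^{3/2}.$$

Let $F_a(z)=\sum_{z'}\tilde p(z'|z,a)f(z')$ and $\eta_a=\mathbb E|P_a(f\circ\phi)(S)-F_a(Z)|$. Testing $v=(1+f)/2$ shows that $\eta_a$ averages at most $2\varepsilon$ over all actions, hence at most $4\varepsilon$ over either group. By Chebyshev's and Markov's inequalities, the sign of $F_a(Z)-\mathbb Eg$ differs from $x_{b,i+1}$ with probability at most
$$48\delta^{3/2}+2\eta_a/\alpha.$$
Over either group, this averages at most $48\delta^{3/2}+8\varepsilon/\alpha<\delta$.

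Some main action therefore continues the induction to $x_{0,i+1}$. The side actions recover the $mn$ independent signs $x_{b,i+1}$, with $1\le b\le m$ and $1\le i\le n$, with average error at most $\delta$. Fano's inequality and concavity of the binary entropy $h_2$ give
$$\log_2|\mathcal Z|\ge mn\,(1-h_2(\delta))\ge\frac{mn}2\ge\frac{|\mathcal A|I_0}{8\alpha^2}\ge\frac{c\,|\mathcal A|I_0}{\varepsilon^2}.\qquad∎$$

**Proof of Proposition 4(a).** Put $\delta=\varepsilon^2/2$. If $\tilde p$ is the conditional law of $Z'$ given $(Z,A)$, the expected KL term equals $I(S;Z'\mid Z,A)$. It suffices to make this at most $\delta$ for a refinement of the reward quantizer $\phi_0$.

Suppose $\phi_k$ takes $K_k$ values, and let $n=\lceil2K_k/\delta\rceil$. Obtain $\phi_{k+1}$ by appending the integers $\lceil n\,p_{\phi_k}(z'|s,a)\rceil$ for all $z'$ and $a$. After normalization, these integers define a distribution that is pointwise at least $\frac n{n+K_k}p_{\phi_k}(\cdot|s,a)$. Thus, writing $Z_k=\phi_k(S)$ and $Z_k'=\phi_k(S')$,
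$$I(S;Z_k'\mid Z_{k+1},A)\le\ln(1+K_k/n)\le\delta/2.$$
Let $G_k=I(Z_k;Z_k'\mid A)\in[0,\mathcal I]$. By the chain rule,
$$I(S;Z'_k\mid Z_k,A)=I(S;Z_k'\mid Z_{k+1},A)+I(Z_{k+1};Z_k'\mid A)-G_k\le\frac\delta2+G_{k+1}-G_k.$$
Some $k\le2\mathcal I/\delta=4\mathcal I/\varepsilon^2$ has $G_{k+1}-G_k\le\delta/2$, and that $\phi_k$ is $\varepsilon$-compatible with $\ell_{\rm ML}$.

For the size, note that $K_0\le B_0\equiv\lceil4/\varepsilon\rceil^{2|\mathcal A|}$. If $B\ge\max(K_k,B_0)$, then $B\ge16$, $|\mathcal A|\le B$ and $n+1\le B^2$. Hence
$$K_{k+1}\le K_k(n+1)^{|\mathcal A|K_k}\le B^{2B^2+1}\le2^{2^B}.$$
Each round adds at most two levels to the tower. ∎

The proof of Proposition 4(b) needs three lemmas. The first is a standard random-code construction, which we also use for Proposition 5.

**Lemma 1.** *Let $q$ be a prime power, $m\ge2$ and $\theta>0$, and suppose $q^ke^{-2m\theta^2}+m^2q^{1-k}<1$. There are vectors $w_1,\dots,w_m\in\mathbb F_q^k$ such that:*

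1. *for uniform $u\in\mathbb F_q^k$, the values $\langle u,w_i\rangle$ are uniform and pairwise independent;*
2. *for every $u\ne0$, at most $(1/q+\theta)m$ of these values are zero.*

*Proof.* Draw the vectors independently and uniformly. A given pair is linearly dependent with probability at most $2q^{1-k}$, and pairwise linear independence implies the first claim. For a fixed $u\ne0$, the number of zeros is binomial with mean $m/q$. It exceeds its mean by $\theta m$ with probability at most $e^{-2m\theta^2}$ [2]. Take a union bound. ∎

**The environment for Proposition 4(b).** Set
$$\alpha=2^{23}\varepsilon\le2^{-10},\qquad L=1+\lfloor I_0/\alpha^2\rfloor,\qquad m_1=2^{10},\qquad m_{h+1}=2^{m_h/8-1}.$$
Let $\mathcal X_h=[m_h]\times\{\pm1\}$, and identify $\mathcal X_{h+1}$ with $\mathbb F_2^{m_h/8}$, which has the same size. For each $h$, apply Lemma 1 with $q=2$, $m=m_h$, $k=m_h/8$ and $\theta=1/4$. Define
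$$\chi_h\big(u,(i,b)\big)=b\,(-1)^{\langle u,w_i\rangle},\qquad u\in\mathcal X_{h+1},\ (i,b)\in\mathcal X_h.$$

A state is $x=(x_1,\dots,x_L)\in\prod_h\mathcal X_h$, and all actions have the same effect. The reward maps $x_1$ bijectively to $\{j/2^{11}:1\le j\le2^{11}\}$. The next coordinates are independent, with $x'_L$ uniform and
$$\Pr(x_h'=y\mid x)=\frac{1+\alpha\chi_h(x_{h+1},y)}{2m_h}\qquad(h<L).$$
The uniform distribution is stationary, and $\mathcal I\le(L-1)\alpha^2\le I_0$.

Let $P$ be the transition operator, let $\sigma_h=\alpha/\sqrt{m_h}$, and let $N_h=\prod_{j\le h}|\mathcal X_j|$. Since $m_{h+1}\ge2^{46}m_h^2$, induction gives $N_h\le4m_h^2$. Consequently
$$\tfrac12\sigma_{h+1}\sqrt{N_h}\le\varepsilon.\tag{1}$$
The numbers $t_h=m_h/8-5$ satisfy $t_1=123$ and $t_{h+1}=2^{t_h+1}-5\ge2^{t_h}$, so $m_h\ge\mathrm{tow}(h)$. All norms below refer to the uniform distribution.

**Lemma 2.** *If $1\le h\le L$ and $\mathbb E[f\mid x_1,\dots,x_{h-1}]=0$, then $\|Pf\|_2\le\sigma_h\|f\|_2$.*

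*Proof.* The operator $P$ is a tensor product of one-coordinate operators. Each preserves constants and means. For $j<L$, the factor for $x_j'$ sends a mean-zero function $g$ to
$$u\mapsto\frac\alpha{m_j}\sum_i(-1)^{\langle u,w_i\rangle}\,\frac{g(i,1)-g(i,-1)}2.$$
The characters in this sum are orthonormal, so the image has norm at most $\sigma_j\|g\|_2$. The factor for $x_L'$ annihilates mean-zero functions.

In each coordinate, choose an orthonormal basis of singular vectors that contains the constant function. Products of these vectors have orthogonal images under $P$. The hypothesis says that $f$ involves only products that are nonconstant in some coordinate $j\ge h$. Each such product has an image of norm at most $\sigma_j\le\sigma_h$. ∎

Fix $h<L$ and let $\mathcal Y=\mathcal X_1\times\dots\times\mathcal X_h$. The law of $(x'_1,\dots,x'_h)$ depends only on $u=(x_2,\dots,x_{h+1})$. Call this law $p_u$. The next lemma shows that a small constant rate of mistakes cannot erase the differences between these laws, however small $\alpha$ is.

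**Lemma 3.** *Let $Q$ be a Markov kernel on $\mathcal Y$, and let $e(y)=1-Q(y|y)$. If $u\ne u'$ and $e$ has mean at most $2^{-13}$ under both $p_u$ and $p_{u'}$, then*
$$\mathrm{TV}(p_uQ,p_{u'}Q)\ge\alpha/20.$$

*Proof.* Suppose $u$ and $u'$ differ in $d$ coordinates. Put $\beta=\alpha/4$, $n=\min(d,\lfloor\beta^{-2}\rfloor)$ and $\tau=\beta\sqrt n\in[\beta,1]$.

*The two laws are separated.* In a coordinate where $u$ and $u'$ differ, the two sign patterns disagree on a set of density $\rho\ge1/4$. This set is invariant under $b\mapsto-b$. When the sampled coordinate lies in the set, output the sign belonging to $u$ with probability $1/(4\rho)$. In all other cases output a fair sign. The output has mean $\beta$ under $p_u$ and $-\beta$ under $p_{u'}$.

Let $W$ be the sum of $n$ such independent signs, and choose $t\in(0,\pi/2)$ with $\tan t=n^{-1/2}$. Under $p_u$,
$$\mathbb E\,e^{\mathrm itW}=\cos^nt\,\big(1+\mathrm i\beta/\sqrt n\big)^n.$$
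Its modulus is at least $e^{-1/2}$, and its argument lies in $[\pi\tau/4,\tau]$. Thus
$$\mathbb E\sin(tW)\ge e^{-1/2}(\sin1)\,\pi\tau/4\ge\tau/3.$$
Under $p_{u'}$ this expectation changes sign. Hence $\mathrm{TV}(p_u,p_{u'})\ge\tau/3$.

*Their difference is spread out.* In each differing coordinate, the Hellinger affinity is at least $\sqrt{1-\alpha^2}\ge1-\alpha^2$. Affinities multiply, so
$$\Gamma\equiv\sum_y\frac{(p_u-p_{u'})^2}{p_u+p_{u'}}\le4\Big(1-\sum_y\sqrt{p_up_{u'}}\Big)\le4d\alpha^2.$$
If $n=d$, this gives $\Gamma\le64\tau^2$. Otherwise $\tau^2\ge1/2$, and the same bound follows from $\Gamma\le2$.

*The kernel preserves most of the difference.* By the triangle and Cauchy–Schwarz inequalities,
$$
\begin{aligned}
\mathrm{TV}(p_uQ,p_{u'}Q)&\ge\mathrm{TV}(p_u,p_{u'})-\sum_y|p_u-p_{u'}|\,e\\
&\ge\frac\tau3-\sqrt{\Gamma\sum_y(p_u+p_{u'})e^2}\ \ge\ \frac\tau3-\frac\tau8\ \ge\ \frac\alpha{20}.\qquad∎
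\end{aligned}
$$

**Proof of Proposition 4(b).** Suppose $\ell_{\rm TV}\le\varepsilon$. Fix an action whose conditional loss is at most $\varepsilon$, and omit it from the notation. We show by induction that some function $\psi_h(Z)$ recovers $(x_1,\dots,x_h)$ with error probability at most $2^{-14}$.

For $h=1$, round $\tilde r(Z)$ to the nearest possible reward. By Markov's inequality, the error is at most $2^{12}\varepsilon\le2^{-16}$.

Now suppose $\psi_h$ exists and $h<L$. For $j\in\mathcal Y$, define
$$f_j(x)=\mathbf 1\{\psi_h(\phi(x))=j\},\qquad Q(j|y)=\mathbb E[f_j\mid(x_1,\dots,x_h)=y].$$
Given $x$, the true law of $\psi_h(Z')$ is $\mu_x(j)=(Pf_j)(x)$. Applying $P$ to $Q(j|\cdot)$ instead gives $(p_uQ)(j)$. Let $U$ denote the coordinates $(x_2,\dots,x_{h+1})$ of $S$. By Lemma 2, the identity $\sum_j\|f_j\|_2^2=1$ and (1),
$$\mathbb E\,\mathrm{TV}(\mu_S,p_UQ)\le\tfrac12\sigma_{h+1}\sum_j\|f_j\|_2\le\tfrac12\sigma_{h+1}\sqrt{N_h}\le\varepsilon.$$
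Let $\hat\mu_z$ be the image of $\tilde p(\cdot|z)$ under $\psi_h$. Taking images does not increase total variation, so the loss bound gives
$$\mathbb E\,\mathrm{TV}(\hat\mu_Z,p_UQ)\le2\varepsilon.\tag{2}$$

Call $u$ *good* if $e(y)=1-Q(y|y)$ has mean at most $2^{-13}$ under $p_u$. The uniform mean of $e$ is at most $2^{-14}$, and Lemma 2 gives $\mathrm{Var}(Pe)\le2^{-14}\sigma_1^2$. By Chebyshev's inequality,
$$\Pr(U\text{ is not good})\le2^{14}\sigma_1^2=16\alpha^2\le2^{-16}.$$

Given $z$, choose a good $u$ minimizing $\mathrm{TV}(\hat\mu_z,p_uQ)$. By Lemma 3, this recovers $U$ whenever $U$ is good and $\mathrm{TV}(\hat\mu_Z,p_UQ)<\alpha/40$. By (2), the second condition fails with probability at most $80\varepsilon/\alpha\le2^{-16}$. Combining this decoder with $\psi_1$ gives $\psi_{h+1}$, with error at most $3\cdot2^{-16}\le2^{-14}$.

Finally, $\psi_L$ recovers at least half of all states, and the recovered states have distinct latent values. Therefore
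$$|\mathcal Z|\ge N_L/2\ge m_L\ge\mathrm{tow}(L),\qquad L\ge\lceil2^{-46}I_0/\varepsilon^2\rceil.\qquad∎$$

**The environment for Proposition 5.** Let $q\ge32$ be a power of two. Define
$$k_0=q,\qquad k_{h+1}=q^{k_h-4},\qquad m_h=q^3k_h,\qquad\mathcal X_h=[m_h]\times\mathbb F_q.$$
Then $|\mathcal X_{h+1}|=q^{k_h}$, and we identify $\mathcal X_{h+1}$ with $\mathbb F_q^{k_h}$. Since $k_{h+1}\ge2^{k_h}$, we have $|\mathcal X_h|\ge2\,\mathrm{tow}(h)$. For each $h$, apply Lemma 1 with $m=m_h$, $k=k_h$ and $\theta=1/q$.

The states are the disjoint layers $\mathcal X_H,\dots,\mathcal X_0$ and two absorbing states, *win* and *lose*. The reward is $1$ at *win* and $0$ elsewhere. The action set is $\mathcal X_0$, so $|\mathcal A|=q^5$. The initial state is uniform on $\mathcal X_H$, and the transitions are as follows:

- From $u\in\mathcal X_{h+1}$, every action leads to $(i,\langle u,w_i\rangle)\in\mathcal X_h$, with $i$ uniform.
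- From $u\in\mathcal X_0$, action $u$ leads to *win*, and all other actions lead to *lose*.

Under every policy, the state is uniform within each layer. Each layer has $\mathcal D$-mass between $1/(4H)$ and $1/H$. A policy's return is its probability of choosing correctly in $\mathcal X_0$, multiplied by $J^*=\gamma^{H+1}H\ge H/8$. Also $d^\pi\le|\mathcal A|^2\mathcal D$, since both the state probabilities and the action probabilities exceed those of the random policy by a factor of at most $|\mathcal A|$.

Write $p_u$ for the successor law of $u\in\mathcal X_{h+1}$. Lemma 1 gives
$$\mathrm{TV}(p_u,p_{u'})\ge1-\frac2q\quad(u\ne u'),\qquad\mathrm{Var}_u\big(\mathbb E_{p_u}f\big)\le\frac1{4m_h}\quad(0\le f\le1).\tag{3}$$

**Proof of Proposition 5.** Take $q=32$. Then $|\mathcal X_0|=2^{25}$, $|\mathcal X_1|=2^{160}$ and $m_1=2^{155}$.

(a) Give distinct latent values to the states of $\mathcal X_0$ and $\mathcal X_1$ and to the two absorbing states. Collapse each remaining layer to one latent state. This uses at most $H+2^{161}$ latent states. There is a model that is exact everywhere except on $\mathcal X_2$, where it predicts the uniform distribution on $\mathcal X_1$. By (3),
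$$\ell_{\rm VE}\le\frac1{2H\sqrt{m_1}}\le\frac{2^{-78}}H.$$
Every minimizer satisfies the same bound. By Proposition 1 with $C=2^{50}$, it loses at most $2^{-27}H\le2^{-24}J^*$.

(b) Consider the representation that collapses every layer, including $\mathcal X_0$, and whose model predicts a win with probability $1/|\mathcal A|$. It has $H+3$ states and $\ell_r=0$. Its only transition error occurs on $\mathcal X_0$, so
$$\mathbb E\,\mathrm{TV}\le\frac2{|\mathcal A|H},\qquad\mathbb E\,\mathrm{KL}\le\frac{1+\ln|\mathcal A|}{|\mathcal A|H}\le\frac{2^{-20}}H.$$
Whatever the weight on $\ell_r$, a minimizer of $\ell_{\rm TV}$ satisfies the first inequality and a minimizer of $\ell_{\rm ML}$ satisfies the second. Conditioning on a layer multiplies an expectation by at most $4H$. Using Pinsker's inequality in the second case, either minimizer has average total variation error at most $2^{-9}$ on every layer.

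Suppose such a minimizer supports a latent policy with return at least $\frac23J^*$. Then some function $\psi_0:\mathcal Z\to\mathcal X_0$ recovers a uniform state of $\mathcal X_0$ with error at most $1/3$. We propagate this property through the layers.

Given $\psi_h$, let $e(u)$ be its error probability under $p_u$, and let $\mu_u$ be the image of $p_u$ under $\psi_h\circ\phi$. Thus $\mathrm{TV}(\mu_u,p_u)\le e(u)$. Call $u\in\mathcal X_{h+1}$ good if $e(u)\le0.4$. The mean of $e$ is at most $1/3$, so (3) and Chebyshev's inequality show that all but a fraction $225/(4m_h)<0.01$ of the states are good. Distinct good states satisfy
$$\mathrm{TV}(\mu_u,\mu_{u'})\ge\tfrac{15}{16}-0.8>\tfrac18.$$

Choose an action $a$ whose average error on $\mathcal X_{h+1}$ is at most $2^{-9}$. Let $\psi_{h+1}(z)$ be a good state $u$ whose $\mu_u$ is closest to the image of $\tilde p(\cdot|z,a)$ under $\psi_h$. This is correct whenever the true state is good and the model's error there is below $1/16$. Its error probability is therefore at most $0.01+16\cdot2^{-9}<1/3$.

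At the last layer we obtain $|\mathcal Z|\ge\frac23|\mathcal X_H|>\mathrm{tow}(H)$, which contradicts the capacity bound. ∎

**Proof of Remark 2.** Take $q$ to be the least power of two that is at least $\max(32,4H)$. We have $d(\textit{win},\textit{lose})=1$, so distinct states of $\mathcal X_0$ are at distance at least $\gamma$. By (3), the minimum distance within $\mathcal X_{h+1}$ is at least $\gamma(1-2/q)$ times that within $\mathcal X_h$. Hence distinct states in the same layer are at distance at least
$$\gamma^{H+1}(1-2/q)^H\ge1/16.$$

A ball of radius less than $1/32$ therefore contains at most one state of each layer. The layers with $h\ge\lceil H/2\rceil$ have total mass at least $1/8$. With at most $\mathrm{tow}(\lceil H/2\rceil)$ centres, at least half of each such layer is at distance at least $1/32$ from every centre. The average distance is thus at least $1/512$.

The representation from the proof of Proposition 5(a) has $q^q+q^5+H+1$ states, which is $O(H\log H)$ bits. Its loss is at most $m_1^{-1/2}=q^{-(q-1)/2}\le2^{-H}$. ∎
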